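# On the Minimax Risk for Densities whose Conditionals Lie in Convex Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal F_1,\ldots,\mathcal F_d$ be convex classes of densities, and consider all joint densities whose $j$-th full conditional belongs to $\mathcal F_j$ for every $j$. Suppose that the $L_1$ metric entropy of $\mathcal F_j$ is at most $A_j\epsilon^{-a_j}$, with $A_j\ge1$ and $a_j>0$. We prove that the entropy of the joint class is at most a constant times the product of these bounds. Its minimax $L_1$ risk is therefore at most $C(A_1\cdots A_d/n)^{1/(2+a_1+\cdots+a_d)}$, where $C$ depends only on $d$ and the exponents. No smoothness, boundedness or linear approximation property is assumed. The bound is attained when each $\mathcal F_j$ contains Assouad hypercubes of matching size, and it extends to an oracle inequality valid for all densities. The upper bound of Biau and Devroye for block decreasing densities is a special case. We also find the exact rate when the conditionals lie in a spectral Barron class. The product rule fails without convexity, and it fails in $L_p$ for $p>d/(d-1)$.

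**Keywords and phrases.** Multivariate density estimation, conditional specification, minimax risk, metric entropy, convex class, block decreasing density.

**2020 Mathematics Subject Classifications:** Primary 62G07. Secondary 62C20, 41A46.

## §1. Introduction

For $1\le j\le d$, let $\mathcal X_j$ be a Borel subset of a Euclidean space, equipped with a $\sigma$-finite measure, and let $\mathcal F_j$ be a nonempty convex class of densities on $\mathcal X_j$. For a density $f$ on $\mathcal X_1\times\cdots\times\mathcal X_d$, write $x_{-j}$ for the coordinates other than $x_j$, $f_{-j}$ for their marginal density, and $f(\cdot\mid x_{-j})$ for the $j$-th *full conditional*. The *block class* $\mathcal B=\mathcal B(\mathcal F_1,\ldots,\mathcal F_d)$ consists of the densities with $f(\cdot\mid x_{-j})\in\mathcal F_j$ for every $j$ and $f_{-j}$-almost every $x_{-j}$.

Taking for $\mathcal F_j$ the decreasing densities gives the block decreasing densities. One may equally take a smoothness ball, or all mixtures of a given family of densities. Block classes are the nonparametric counterparts of the conditionally specified models of Arnold, Castillo, and Sarabia (1999). We ask how much of their estimation theory is determined by that of the $\mathcal F_j$.

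Throughout, $\|\cdot\|$ is the $L_1$ norm. The minimax risk of a class $\mathcal F$, for estimates $f_n$ based on $n$ i.i.d. observations, is
$$\mathcal R_n(\mathcal F)=\inf_{f_n}\sup_{f\in\mathcal F}\mathbb E\|f_n-f\|.$$
The *entropy* $H(\mathcal F,\epsilon)$ is the logarithm of the least number of closed $L_1$ balls of radius $\epsilon$, centered in $\mathcal F$, that cover $\mathcal F$.

Birgé (1987) showed that the risk for decreasing densities on $[0,1]$ bounded by $B$ is of order $(S/n)^{1/3}$, where $S=\log(1+B)$. Biau and Devroye (2003) obtained $(S^d/n)^{1/(d+2)}$ for block decreasing densities on $[0,1]^d$, and offered this as a first step in carrying univariate minimax theory to higher dimensions. In terms of entropy, $S/\epsilon$ becomes $(S/\epsilon)^d$. Gao and Wellner (2007) established the order $\epsilon^{-d}$ for bounded block monotone functions. The same multiplication lies behind the rates for anisotropic smoothness classes (Birgé (1986), Goldenshluger and Lepski (2014)).

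These results rest on approximation by histograms, piecewise polynomials or kernels. A bound on the entropy supplies no such approximation scheme, and the conditional may depend on $x_{-j}$ in an extremely irregular way. Other work on conditional structure makes assumptions of a different kind. Bilodeau, Foster, and Roy (2023) bound the entropy of the whole map from covariate to conditional density, and Vandermeulen, Tai, and Aragam (2024) combine smoothness with conditional independence.

We show that convexity alone makes the entropy bounds multiply. Suppose that
$$H(\mathcal F_j,\epsilon)\le A_j\epsilon^{-a_j},\qquad 0<\epsilon\le1,\quad A_j\ge1,\quad a_j>0, \tag{1}$$
and put $A=A_1\cdots A_d$ and $a=a_1+\cdots+a_d$. Then
$$H(\mathcal B,\epsilon)\le CA\epsilon^{-a}\qquad\text{and}\qquad\mathcal R_n(\mathcal B)\le C(A/n)^{1/(a+2)},$$
where $C$ depends only on $d,a_1,\ldots,a_d$. We know of no earlier result of this type for general convex classes.

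Section 2 shows that lower bounds from Assouad hypercubes multiply as well. So when the rates for the $\mathcal F_j$ are determined by entropy and matching hypercubes, the rate for $\mathcal B$ is determined up to a constant. Section 3 contains the main result, the product rule for entropy. Section 4 gives the estimate and some applications. In section 5, the hypothesis on entropies is replaced by one on risks, at the cost of a logarithmic factor. Hellinger rates for the $\mathcal F_j$ give the expected exponent for $\mathcal B$. Polynomial $L_1$ rates give a weaker polynomial rate, and an example shows that some loss is then unavoidable in a bound that is uniform over classes.

## §2. Minimax lower bounds

We use Assouad's lemma in the following form (Assouad (1983), Devroye and Lugosi (2001, chapter 15)). Let $f_\theta$, $\theta\in\{-1,1\}^K$, be densities, and let $K$ disjoint cells be given. Assume that changing one sign alters $f_\theta$ only on the corresponding cell, and that the new density $f_{\theta'}$ satisfies $\|f_\theta-f_{\theta'}\|\ge\alpha$ and $\int(\sqrt{f_\theta}-\sqrt{f_{\theta'}})^2\le\beta$. Then
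$$\mathcal R_n(\{f_\theta\})\ge\frac{K\alpha}{2}\Big(1-\sqrt{n\beta}\Big). \tag{2}$$

Let $\epsilon,b\in(0,1]$. We say that $\mathcal F$ contains a *$(k,\epsilon,b)$-cube* if there are a density $p$ and disjointly supported functions $u_1,\ldots,u_k$, with $|u_i|\le1$, $\int u_ip=0$ and $\int|u_i|p=b/k$, such that $p(1+\epsilon\sum_i\theta_iu_i)\in\mathcal F$ for all signs $\theta_i$.

**Theorem 1.** *If each convex class $\mathcal F_j$ contains a $(k_j,\epsilon,b)$-cube and $8n\epsilon^2\le k_1\cdots k_d$, then $\mathcal R_n(\mathcal B)\ge b^d\epsilon/2$. In particular, if $b$ is fixed and such cubes exist for every $\epsilon\in(0,1]$ with $k_j\ge bA_j\epsilon^{-a_j}$, then*
$$\mathcal R_n(\mathcal B)\ge\frac{b^d}{2}\left(\frac{b^dA}{8n}\right)^{1/(a+2)}\qquad\text{for all } n\ge A.$$

**Proof.** Let $p_j$ and $u_{j,i}$ define the $j$-th cube, and put $K=k_1\cdots k_d$. For signs indexed by $\mathbf i=(i_1,\ldots,i_d)$, set
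$$f_\theta(x)=\prod_jp_j(x_j)\cdot\Big(1+\epsilon\sum_{\mathbf i}\theta_{\mathbf i}\prod_ju_{j,i_j}(x_j)\Big).$$
This is a density. Its $j$-th conditional has the form $p_j(1+\epsilon\sum_it_iu_{j,i})$ with $|t_i|\le1$, which lies in $\mathcal F_j$ by convexity. As cells we take the products of the supports. Since $(\sqrt{1+t}-\sqrt{1-t})^2\le2t^2$ for $|t|\le1$, inequality (2) applies with $\alpha=2\epsilon b^d/K$ and $\beta=2\epsilon^2/K$. This gives the first claim. For the second, take $\epsilon=(b^dA/(8n))^{1/(a+2)}$. □

## §3. A product rule for the entropy

It costs little to go beyond power laws. We assume that there are nonincreasing functions $h_j:(0,1]\to[1,\infty)$ and a constant $D$ such that
$$H(\mathcal F_j,\epsilon)+\log(2/\epsilon)\le h_j(\epsilon),\qquad h_j(\epsilon/2)\le Dh_j(\epsilon), \tag{3}$$
and we write $h=h_1\cdots h_d$. For an arbitrary joint density $f$, let
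$$\Delta(f)=\sum_{j=1}^d\int\inf_{g\in\mathcal F_j}\|f(\cdot\mid x_{-j})-g\|\,f_{-j}(x_{-j})\,dx_{-j}.$$
This measures how far the conditionals are from their classes, and it vanishes on $\mathcal B$. In this section, $C$ denotes constants that depend only on $d$ and $D$.

**Theorem 2.** *Let $\mathcal F_1,\ldots,\mathcal F_d$ be convex and satisfy (3). For each integer $r\ge0$ there is a finite set $\mathcal N$ of densities with*
$$\log|\mathcal N|\le C\sum_{t=0}^rh(2^{-t})$$
*such that every density $f$ satisfies*
$$\min_{g\in\mathcal N}\|f-g\|\le2^{-r}+C\Delta(f).$$

The plan is to identify a member of a local packing from its rounded values on random product grids. A grid with about $h_j$ points in direction $j$ has about $h_1\cdots h_d$ points in all. The difficulty is that the difference of two densities may sit in tall narrow peaks, which a grid seldom meets. Averaging $k$ independent sections brings peaks of height $k$ down to height one, and by convexity the average still lies in a set of small entropy. Lemma 2 uses this to treat each height separately. Since tall peaks are rare, the grid values that describe them carry little information, and the costs of the different heights form a convergent series.

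Three ingredients are borrowed. Changing the density before sampling is the standard device for embedding subspaces of $L_1$ (Bourgain, Lindenstrauss, and Milman (1989), Talagrand (1990)). Lemma 1 is the usual bound for exponentially weighted averages (see Cesa-Bianchi and Lugosi (2006, chapter 3)). Finally, we use a discrete form of Schoenberg's (1938) representation of the absolute value:
$$\frac14\min(t^2,|t|)\le\sum_{l\ge0}2^l\big|e^{\mathrm it/2^l}-1\big|^2\le8|t|,\qquad t\in\mathbb R. \tag{4}$$
For the upper bound, the $l$-th term is at most $\min(4\cdot2^l,t^22^{-l})$, and we split the sum at $2^l=|t|/2$. For the lower bound, keep only the first $l\ge0$ with $2^l\ge|t|$, and use $|e^{\mathrm iu}-1|^2\ge u^2/2$ for $|u|\le1$. For other links between sampling and entropy, with entropy measured in the uniform norm, see Ullrich (2025) and Krieg and Ullrich (2026).

In the next two lemmas, $\xi_0,\xi_1,\ldots,\xi_m$ are independent points of a space $\mathcal X$ with common law $\nu$, and $m\ge1$.

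**Lemma 1.** *Let $\mathcal G$ be a finite set of measurable functions from $\mathcal X$ to the closed unit disc of $\mathbb C$. There is a predictor $\hat u$, computed from $\xi_0,\ldots,\xi_m$ and $u(\xi_1),\ldots,u(\xi_m)$, such that for every measurable $u$ with values in the disc,*
$$\mathbb E|\hat u-u(\xi_0)|^2\le\min_{g\in\mathcal G}\int|u-g|^2d\nu+\frac{8\log|\mathcal G|}{m}.$$

**Proof.** Set
$$w_t(g)=\exp\Big(-\frac18\sum_{1\le s<t}|g(\xi_s)-u(\xi_s)|^2\Big),\qquad \Sigma_t=\sum_gw_t(g),\qquad u_t=\frac1{\Sigma_t}\sum_gw_t(g)g.$$
The function $e^{-|z|^2/8}$ is concave on $|z|\le2$, so $\Sigma_{t+1}/\Sigma_t\le\exp(-|u_t(\xi_t)-u(\xi_t)|^2/8)$. Multiply over $t\le m$ and use $\Sigma_{m+1}\ge w_{m+1}(g)$. For every $g$, this gives
$$\sum_{t=1}^m|u_t(\xi_t)-u(\xi_t)|^2\le\sum_{t=1}^m|g(\xi_t)-u(\xi_t)|^2+8\log|\mathcal G|.$$
Take expectations, noting that $u_t$ is independent of $\xi_t$. By Jensen's inequality, $\hat u=m^{-1}\sum_{t\le m}u_t(\xi_0)$ has the stated property. □

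Let $\omega,\omega_1,\omega_2,\ldots$ be i.i.d. random elements, independent of the $\xi_t$. A *field* is a jointly measurable function of $(\omega,x)$. For fields $U,U'$ of modulus one and an integer $k\ge1$, put
$$\delta_k(U,U')=k\,\mathbb E|U(\omega,\xi_0)-U'(\omega,\xi_0)|^2.$$

**Lemma 2.** *Let $V,W$ be real fields, let $\gamma>0$, and put $\overline W=k^{-1}\sum_{t\le k}W(\omega_t,\cdot)$. Assume that*

*(a) $\mathbb E|V(\omega,x)|\le1$ for $\nu$-almost every $x$;*

*(b) there is a finite set $\mathcal G$ of real functions, with $\log|\mathcal G|\le\gamma m$, such that $\min_{g\in\mathcal G}\int|\overline W-g|\,d\nu\le\gamma$ with probability at least $1-\gamma$.*

*Let $\Phi=e^{\mathrm iV/k}$, let $U$ be any field of modulus one, and define*
$$M=\mathbb E\big\{\Phi(\omega,\xi_0)\mid\xi_0,\ldots,\xi_m,\,U(\omega,\xi_1),\ldots,U(\omega,\xi_m)\big\}.$$
*Then $U^*=M/|M|$, taken equal to $1$ when $M=0$, satisfies*
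$$k\,\mathbb E|U^*-\Phi(\omega,\xi_0)|^2\le624\Big(\delta_k(U,\Phi)+\delta_k(\Phi,e^{\mathrm iW/k})+\gamma\Big).$$

**Proof.** Write $\boldsymbol\xi=(\xi_0,\ldots,\xi_m)$ and
$$v=\mathbb E\big\{|\Phi(\omega,\xi_0)-M|^2\mid\boldsymbol\xi\big\}=1-\mathbb E\big\{|M|^2\mid\boldsymbol\xi\big\}.$$
Compare $M$ with the constant predictor $1$. By (a) and $|e^{\mathrm it}-1|^2\le2|t|$, we get $kv\le2$ almost surely. Since $U^*$ is a point of the unit circle nearest to $M$, we also have $|U^*-\Phi|\le2|M-\Phi|$. The left side of the claim is thus at most $4\,\mathbb E\{kv\}$.

For a field $U$, write $\Pi U(x)=\prod_{t\le k}U(\omega_t,x)$. Consider predicting $\Pi\Phi(\xi_0)$ from $\boldsymbol\xi$ and all the values $U(\omega_t,\xi_s)$, $1\le t\le k$, $1\le s\le m$. Let $\mathcal E$ be the least mean squared error in this problem. Given $\boldsymbol\xi$, the $k$ copies are independent, so the best predictor is the product of the $k$ corresponding copies of $M$. Hence
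$$\mathcal E=\mathbb E\{1-(1-v)^k\}\ge\mathbb E\left\{\frac{kv}{1+kv}\right\}\ge\frac13\,\mathbb E\{kv\}. \tag{5}$$

We bound $\mathcal E$ from above by exhibiting a predictor. For any two fields $U,U'$ of modulus one, put $z(x)=\mathbb E\{U(\omega,x)\overline{U'(\omega,x)}\}$ and $\zeta=(z/|z|)^k$, with $\zeta=1$ where $z=0$. At each $x$,
$$\mathbb E|\Pi U-\zeta\,\Pi U'|^2=2(1-|z|^k)\le2k(1-\operatorname{Re}z)=k\,\mathbb E|U-U'|^2.$$
Write $\beta_1=\delta_k(U,\Phi)$ and $\beta_2=\delta_k(\Phi,e^{\mathrm iW/k})$. Applying this twice gives deterministic functions $\zeta_1,\zeta_2$ of modulus one with
$$\mathbb E\int|\Pi U-\zeta_1\Pi\Phi|^2d\nu\le\beta_1,\qquad\mathbb E\int|\Pi\Phi-\zeta_2e^{\mathrm i\overline W}|^2d\nu\le\beta_2.$$
By (b), $\mathbb E\min_g\int|e^{\mathrm i\overline W}-e^{\mathrm ig}|^2d\nu\le2\gamma+4\gamma$. Therefore
$$\mathbb E\min_{g\in\mathcal G}\int|\Pi U-\zeta_1\zeta_2e^{\mathrm ig}|^2d\nu\le3\beta_1+3\beta_2+18\gamma.$$
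Apply lemma 1, given $\omega_1,\ldots,\omega_k$, to $u=\Pi U$ and the functions $\zeta_1\zeta_2e^{\mathrm ig}$. The resulting $\hat u$ uses only the permitted observations, and
$$\mathbb E|\hat u-\Pi U(\xi_0)|^2\le3\beta_1+3\beta_2+26\gamma.$$
Predicting $\Pi\Phi(\xi_0)$ by $\hat u/\zeta_1(\xi_0)$ shows that $\mathcal E\le8\beta_1+6\beta_2+52\gamma$. By (5), the left side of the claim is at most $12\mathcal E$. □

**Lemma 3.** *Under the assumptions of theorem 2, there is $c=c(d)\in(0,1)$ with the following property. Let $0<\rho\le1$, and let $f_0,f_1,\ldots,f_N$ be densities with $\Delta(f_t)\le c\rho$ and $\|f_t-f_0\|\le2\rho$ for all $t$. If $f_1,\ldots,f_N$ are at mutual distances greater than $\rho$, then $\log N\le Ch(\rho)$.*

**Proof.** Define $c$ by $192\,d\,624^dc=1/400$. The proof has five steps.

*Step 1: a change of density.* Let $\Theta$ be uniform on $\{1,\ldots,N\}$. The function $\mathbb E|f_\Theta-f_0|/(4\rho)$ has integral at most $1/2$, so its $j$-th marginal is dominated by a strictly positive density $q_j$ on $\mathcal X_j$. Put $q(x)=\prod_jq_j(x_j)$, let $Y$ have density $q$ and be independent of $\Theta$, and define
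$$V(\Theta,x)=\frac{f_\Theta(x)-f_0(x)}{4\rho\,q(x)}.$$
For each $j$, we may regard $V$ as a field on $\mathcal X_j$, with $\omega=(\Theta,Y_{-j})$ and with $\nu$ of density $q_j$. It then satisfies condition (a) of lemma 2, by the choice of $q_j$.

The spaces $L_1(\mathcal X_j)$ are separable. We can therefore replace each $j$-th conditional of $f_t$, measurably in $x_{-j}$, by a nearly closest member of a countable dense subset of $\mathcal F_j$. This gives densities $f_t^{(j)}$ with $\|f_t-f_t^{(j)}\|\le2c\rho$, all of whose sections in direction $j$ are nonnegative multiples of members of $\mathcal F_j$. Put
$$W_j=\frac{f_\Theta^{(j)}-f_0^{(j)}}{4\rho\,q},\qquad\text{so that}\qquad\mathbb E|V(\Theta,Y)-W_j(\Theta,Y)|\le c. \tag{6}$$

*Step 2: the use of convexity.* For $l\ge0$, let
$$k=2^l,\qquad\gamma_l=\frac{c}{(l+1)^2},\qquad\eta_l=\frac{\rho\gamma_l^2}{2},\qquad m_{j,l}=\left\lceil\frac{2h_j(\eta_l)}{\gamma_l}\right\rceil.$$
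We check condition (b) for $W_j$, with $\gamma=\gamma_l$ and $m=m_{j,l}$. Since $\mathcal F_j$ is convex, the average of $k$ independent sections can be written as
$$\overline W_j=\frac{\lambda g-\lambda'g'}{4\rho\,q_j},\qquad g,g'\in\mathcal F_j,\quad\lambda,\lambda'\ge0.$$
Here $\lambda$ is an average of $k$ copies of $(f_\Theta)_{-j}(Y_{-j})/q_{-j}(Y_{-j})$, so $\mathbb E\lambda=1$. Likewise $\mathbb E\lambda'=1$. With probability at least $1-\gamma_l$, we thus have $\lambda+\lambda'\le2/\gamma_l$.

On that event, replace $g,g'$ by nearest members of a minimal $\eta_l$-net of $\mathcal F_j$, and round $\lambda,\lambda'$ down to multiples of $2\eta_l/\gamma_l$. The numerator changes by at most $8\eta_l/\gamma_l$ in $L_1$, so $\overline W_j$ changes by at most $\gamma_l$ in $L_1(\nu)$. Each rounded scalar takes at most $2/\eta_l$ values. By (3), the logarithm of the number of possible results is at most $2h_j(\eta_l)\le\gamma_lm_{j,l}$, as required.

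*Step 3: reconstruction from a grid.* Fix $l$. Let $S_{j,l}$ be a sample of size $m_{j,l}$ from $q_j$. All these samples are independent of each other and of $(\Theta,Y)$. Let $J_l(\Theta,x)$ be the integer obtained by rounding $V(\Theta,x)/(k\gamma_l)$ towards zero, and put
$$\Phi=e^{\mathrm iV/k},\qquad U_0=e^{\mathrm i\gamma_lJ_l}.$$
Define $U_1,\ldots,U_d$ in turn. With $S_{1,l},\ldots,S_{j-1,l}$ held fixed, $U_j$ is the function $U^*$ of lemma 2, applied in direction $j$ to $V$, $W_j$, $U_{j-1}$ and the sample $S_{j,l}$. Thus $U_j(\Theta,x)$ is a fixed measurable function of $x_j$, of $S_{1,l},\ldots,S_{j,l}$, and of the values of $U_{j-1}(\Theta,\cdot)$ at the points obtained from $x$ by replacing $x_j$ with an element of $S_{j,l}$.

By induction, $U_d(\Theta,x)$ is determined by $x$, the samples, and the integers
$$J_l(\Theta,s),\qquad s\in S_{1,l}\times\cdots\times S_{d,l}. \tag{7}$$

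With all functions evaluated at $(\Theta,Y)$, put
$$e_{j,l}=k\,\mathbb E|U_j-\Phi|^2,\qquad b_{j,l}=k\,\mathbb E\big|e^{\mathrm i(V-W_j)/k}-1\big|^2.$$
Since $|V/k-\gamma_lJ_l|\le\min(\gamma_l,|V|/k)$, we have $e_{0,l}\le\gamma_l\mathbb E|V|\le\gamma_l$. Lemma 2, averaged over the earlier samples, gives
$$e_{j,l}\le624\,(e_{j-1,l}+b_{j,l}+\gamma_l).$$
Now $\sum_l\gamma_l\le2c$, and $\sum_lb_{j,l}\le8c$ by (4) and (6). Hence
$$\sum_{l\ge0}e_{d,l}\le624^d\big(2(d+1)c+8dc\big)\le12\,d\,624^dc. \tag{8}$$

*Step 4: the grids identify $\Theta$.* Let $Z$ consist of all the samples and all the integers (7), for all $l$. Let $\Theta'$ be a conditionally independent copy of $\Theta$ given $Z$, with $Y$ independent of $(\Theta,\Theta',Z)$. Put $T=V(\Theta,Y)-V(\Theta',Y)$.

At each level, $U_d$ is a function of $(Z,Y)$. It therefore approximates $\Phi(\Theta',Y)$ as well as it approximates $\Phi(\Theta,Y)$, and
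$$2^l\,\mathbb E|e^{\mathrm iT/2^l}-1|^2\le4e_{d,l}.$$
Sum over $l$. By (4), (8) and the choice of $c$, we get $\mathbb E\min(T^2,|T|)\le1/400$. Consequently
$$\mathbb E|T|\le\frac1{20}+\frac1{400}<\frac1{16}.$$
On the other hand, $\mathbb E|T|=\mathbb E\|f_\Theta-f_{\Theta'}\|/(4\rho)\ge\mathbb P\{\Theta\ne\Theta'\}/4$. So $\mathbb P\{\Theta\ne\Theta'\}\le1/4$. Writing $I$ for mutual information, Fano's inequality yields
$$\tfrac34\log N\le I(\Theta;Z)+\log2. \tag{9}$$

*Step 5: the grids carry little information.* An integer random variable $J$ with $\mathbb E|J|\le u$ has Shannon entropy at most
$$\log(1+u)+u\log(1+1/u)+\min(1,u)\log2\le3\sqrt u.$$
The first two terms are the entropy of a geometric law of mean $u$, which bounds that of $|J|$. The third accounts for the sign.

For each grid point $s$, the pair $(\Theta,s)$ is distributed as $(\Theta,Y)$, so $\mathbb E|J_l(\Theta,s)|\le1/(2^l\gamma_l)$. The samples are independent of $\Theta$. Subadditivity of entropy, applied to finitely many levels and then passed to the limit, gives
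$$I(\Theta;Z)\le\sum_{l\ge0}\frac{3}{\sqrt{2^l\gamma_l}}\prod_{j=1}^dm_{j,l}.$$
By (3), $h_j(\eta_l)\le D(2/\gamma_l^2)^{\log_2D}h_j(\rho)$. Hence
$$I(\Theta;Z)\le Ch(\rho)\sum_{l\ge0}2^{-l/2}(l+1)^C.$$
The series converges, and the lemma follows from (9). □

**Proof of theorem 2.** For $0\le t\le r$, let $\mathcal B_t$ be the set of densities with $\Delta(f)\le c2^{-t}$. It contains the product densities with factors in the $\mathcal F_j$, and it lies in a ball of radius $2$ around any of its members.

Let $2^{-t}\le\rho\le1$, and consider the part of $\mathcal B_t$ within distance $2\rho$ of one of its members. By lemma 3, applied to a maximal separated subset, this part is covered by at most $e^{Ch(\rho)}$ balls of radius $\rho$ centered in $\mathcal B_t$. Using this for $\rho=1,1/2,\ldots,2^{-t}$ gives a $2^{-t}$-net of $\mathcal B_t$ of log-cardinality at most $C\sum_{s\le t}h(2^{-s})$. Let $\mathcal N$ be the union of these $r+1$ nets. Its size is as stated, because $h\ge1$.

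If $\Delta(f)\le c$, take the largest $t\le r$ with $f\in\mathcal B_t$. Then $f$ is within $2^{-t}\le\max(2^{-r},2\Delta(f)/c)$ of $\mathcal N$. If $\Delta(f)>c$, the distance is at most $2\le2\Delta(f)/c$. □

**Remark. On convexity.** Let $\mathcal F_1=\mathcal F_2$ consist of the $N$ point masses on $\{1,\ldots,N\}$. Their entropy is at most $\log N$. The block class contains every distribution on the diagonal, so its entropy at a small fixed scale is at least of order $N$. Convexity therefore cannot be dropped.

**Remark. On the choice of the distance.** Gao and Wellner (2007, theorem 1.1) showed that block monotone functions from $[0,1]^d$ to $[0,1]$ have $L_p$ entropy of order $\epsilon^{-(d-1)p}$ when $p>d/(d-1)$. For $d=1$, the order is $1/\epsilon$. Adding $1$ and normalizing turns these functions into densities without changing these orders, and the conditionals then lie between $1/2$ and $2$. The product rule thus fails in $L_p$ for $p>d/(d-1)$, and in the Hellinger distance for $d\ge3$. Among the exponents $1\le p<\infty$, it holds in all dimensions only for $p=1$.

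## §4. A minimum distance estimate

Given a finite set $\mathcal N$ of densities, the minimum distance estimate of Yatracos (1985) selects $f_n\in\mathcal N$ such that, for every density $f$,
$$\mathbb E\|f_n-f\|\le3\min_{g\in\mathcal N}\|f-g\|+\sqrt{\frac{8\log(2|\mathcal N|^2)}{n}} \tag{10}$$
(Devroye and Lugosi (2001, chapters 6 and 7)).

**Theorem 3.** *Let $\mathcal F_1,\ldots,\mathcal F_d$ be convex and satisfy (3). For each $n$ there is an estimate $f_n$ such that, for every density $f$,*
$$\mathbb E\|f_n-f\|\le C\Delta(f)+C\min_{r\ge0}\left(2^{-r}+\sqrt{\frac1n\sum_{t=0}^rh(2^{-t})}\right),$$
*with $C=C(d,D)$. If instead the convex classes satisfy (1), then $H(\mathcal B,\epsilon)\le CA\epsilon^{-a}$ for $0<\epsilon\le1$, and there is an estimate with*
$$\mathbb E\|f_n-f\|\le C\Delta(f)+C\left(\frac An\right)^{1/(a+2)}$$
*for every density $f$, where $C=C(d,a_1,\ldots,a_d)$. If the cubes in the second part of theorem 1 also exist, this estimate is minimax optimal on $\mathcal B$ for all $n\ge A$, up to a factor depending only on $d$, $b$ and the $a_j$.*

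**Proof.** The first inequality follows from theorem 2 and (10). Under (1), condition (3) holds with $h_j(\epsilon)=(2+1/a_j)A_j\epsilon^{-a_j}$ and $D=2^{\max_ja_j}$. Then $\sum_{t\le r}h(2^{-t})\le CA2^{ra}$. This gives the entropy bound, since moving the centers into $\mathcal B$ at most doubles the radius. For $n\ge A$, choose $2^{-r}$ within a factor $2$ of $(A/n)^{1/(a+2)}$. For $n<A$, the risk bound is trivial. The last claim follows from theorem 1. □

**Example 1. Block decreasing densities.** Let $B\ge1$ and $S=\log(1+B)$. The decreasing densities on $[0,1]$ bounded by $B$ have entropy $O(S/\epsilon)$; compare Birgé (1987). Indeed, the change of variable $x=(e^t-1)/B$ maps them isometrically to densities on $[0,S]$ that are bounded by $2$ and have variation at most $3$.

If $f$ is block decreasing on $[0,1]^d$ and bounded by $B$, the conditionals of $(f+1)/2$ are decreasing and bounded by $B+1$. By theorem 3, the class of such $f$ has entropy $O((S/\epsilon)^d)$. By (10), its risk is $O((S^d/n)^{1/(d+2)})$. The upper bound of Biau and Devroye (2003), including its dependence on $B$, thus follows from the univariate entropy alone.

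**Example 2. Conditionals in a Barron class.** Fix $s>0$ and an integer $p\ge1$. Let each $\mathcal F_j$ be the set of densities on $[0,1]^p$ whose Fourier coefficients satisfy
$$\sum_{w\in\mathbb Z^p}|w|^s|\hat g(w)|\le1.$$
This is a periodic version of the class of Barron (1993). A diagonal operator from $\ell_1$ to $\ell_2$ with entries of order $i^{-s/p}$ has $i$-th dyadic entropy number of order $i^{-s/p-1/2}$ (Carl (1981)). Hence (1) holds with $a_j=2p/(p+2s)$.

For the cubes, take a nonzero smooth function $\psi$ of mean zero with compact support in $(0,1)^p$. Put $u_i(x)=\psi(mx-i)$ for $i\in\{0,\ldots,m-1\}^p$. Any signed sum $u$ of the $u_i$ has $L_2$ norm $O(1)$, and its $L_2$ Sobolev norm of integer order $t$ is $O(m^t)$. Fix $t>s+p/2$ and apply the Cauchy–Schwarz inequality separately to $|w|\le m$ and $|w|>m$. This gives $\sum_w|w|^s|\hat u(w)|=O(m^{s+p/2})$. After multiplying $\psi$ by a small constant, the choice $m=\lfloor\epsilon^{-2/(p+2s)}\rfloor$ supplies the cubes of theorem 1. Therefore
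$$\mathcal R_n(\mathcal B)\asymp n^{-\frac{p+2s}{2(d+1)p+4s}},$$
with constants depending on $d$, $p$ and $s$. The exponent exceeds $1/(2d+2)$ however large $p$ is.

**Example 3. Mixtures from a dictionary.** Let the base measures be probabilities, and let each $\mathcal F_j$ be the convex hull of $N\ge2$ densities bounded by $2$. Maurey's lemma (Pisier (1981)) gives $H(\mathcal F_j,\epsilon)=O(\epsilon^{-2}\log N)$ with a universal constant. Hence
$$\mathcal R_n(\mathcal B)\le C(d)\left(\frac{(\log N)^d}{n}\right)^{1/(2d+2)}.$$
For instance, on $\{0,1\}^p$ with the uniform measure, take the densities $1\pm(-1)^{\langle w,x\rangle}$, $w\ne0$. For fixed $d$, a sample of size polynomial in $p$ then suffices. For $d=2$, the block class contains the density proportional to $1+(-1)^{\langle x_1,x_2\rangle}$. Its second term is a Hadamard matrix, with $2^p$ equal singular values. So the members of a block class need not be close in $L_2$ to short sums of products.

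**Remark. On adaptation and computation.** Given $M$ candidate lists $(\mathcal F_1,\ldots,\mathcal F_d)$, compute the $M$ estimates on half of the data and select among them by (10) on the other half. The risk is at most three times the best of the $M$ half-sample risks, plus $O(\sqrt{\log(2M)/n})$. We make no claim of computational efficiency, and our constants grow rapidly with $d$.

## §5. From the risk of the conditionals to the joint risk

We now assume only that the $\mathcal F_j$ can be estimated at given rates. Let
$$\varrho_1(f,g)=\|f-g\|,\qquad\varrho_2(f,g)=\Big(\int(\sqrt f-\sqrt g)^2\Big)^{1/2},$$
and recall that $\varrho_2^2\le\varrho_1\le2\varrho_2$. For $s\in\{1,2\}$ and $\alpha,L>0$, say that $\mathcal F$ has *property* $P(s,\alpha,L)$ if there are estimates $f_n$, themselves densities, with
$$\sup_{f\in\mathcal F}\mathbb E\,\varrho_s(f_n,f)\le Ln^{-1/(s+\alpha)}\qquad\text{for all }n\ge1.$$

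**Theorem 4.** *Let each $\mathcal F_j$ be convex and have property $P(s_j,a_j,L)$, with $s_j\in\{1,2\}$. Then, for $n\ge2$,*
$$\mathcal R_n(\mathcal B)\le C\left(\frac{(\log n)^d}{n}\right)^{1/(a+2)},$$
*where $a=a_1+\cdots+a_d$ and $C$ depends only on $d$, $L$ and the $a_j$.*

Thus Hellinger rates $n^{-1/(2+a_j)}$ yield the $L_1$ rate $n^{-1/(2+a)}$, up to logarithms. Theorem 4 is obtained from theorem 3 with $h_j(\epsilon)=C\epsilon^{-a_j}\log(2/\epsilon)$, which the next lemma permits. The passage from risk to entropy through Fano's inequality is classical (see Yang and Barron (1999)). Here convexity takes the place of the usual bounds on likelihood ratios.

**Lemma 4.** *If $\mathcal F$ is convex and has property $P(s,\alpha,L)$, then $H(\mathcal F,\epsilon)\le C\epsilon^{-\alpha}\log(2/\epsilon)$ for $0<\epsilon\le1$, with $C=C(\alpha,L)$.*

**Proof.** Let $F$ be uniform on a finite subset of $\mathcal F$. Put $p=\mathbb EF$ and $\tau(M)=\mathbb E\int F1_{\{F>Mp\}}$. We first show that $\tau$ decays polynomially.

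Take independent copies $F_1,\ldots,F_{2n}$ of $F$, with average $\overline F\in\mathcal F$. Draw $n$ observations from $\overline F$ by first choosing a uniform label in $\{1,\ldots,2n\}$ for each. Let $\Lambda$ be the first $n$ unused labels, and let $E=\bigcup_{t\in\Lambda}\{F_t>Mp\}$. Given the labels, $f_n$ is independent of $(F_t)_{t\in\Lambda}$. Markov's inequality at each point then gives $\mathbb E\int_Ef_n\le n/M$, whereas $\mathbb E\int_E\overline F\ge\tau(M)/2$. Hence
$$\tau(M)\le2n/M+4Ln^{-1/(s+\alpha)}.$$
With $n=\lceil\sqrt M\,\rceil$ and $\kappa=1/(2s+2\alpha)$, we obtain $\tau(M)\le CM^{-\kappa}$ for $M\ge1$.

Now suppose that the finite set has $N$ members, at mutual $\varrho_s$ distances greater than $\rho\le1$, all within $2\rho$ of some density $f_0$. Then $\varrho_2^2(F,f_0)\le(2\rho)^s$. By convexity of $\varrho_2^2$, the same bound holds for $p$, so $\varrho_2^2(F,p)\le16\rho^s$.

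For $0\le u\le M$ and $M\ge2$, we have $u\log u-u+1\le C(\sqrt u-1)^2\log M$. If $X$ is drawn from $F$, it follows that
$$\begin{aligned}I(F;X)&=\mathbb E\int\big(F\log(F/p)-F+p\big)\\&\le C\rho^s\log M+\tau(M)\log M+\int_M^\infty\tau(u)\frac{du}u\\&\le C\rho^s\log M+CM^{-\kappa/2}.\end{aligned}$$
The choice $M=(2/\rho)^{4/\kappa}$ gives $I(F;X)\le C\rho^s\log(2/\rho)$.

With $n=\lceil(8L/\rho)^{s+\alpha}\rceil$ observations, the member nearest to $f_n$ equals $F$ with probability at least $3/4$. Fano's inequality gives
$$\tfrac34\log N\le nI(F;X)+\log2\le C\rho^{-\alpha}\log(2/\rho).$$
Sum over dyadic $\rho$ as in the proof of theorem 2, and use $\varrho_1\le2\varrho_s$. □

One might expect $L_1$ rates $n^{-1/(2+a_j)}$ to suffice for the rate $n^{-1/(2+a)}$. For two classes with rate $n^{-1/6}$, this would predict $n^{-1/10}$. Our last result shows that no such bound holds uniformly over convex classes, even with logarithmic factors.

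**Theorem 5.** *There are universal constants $c,C>0$ with the following property. For every power of two $N\ge4$, there is a convex class $\mathcal F$ of densities on a finite set such that $\mathcal R_n(\mathcal F)\le Cn^{-1/6}$ for all $n\ge1$, while*
$$\mathcal R_n(\mathcal B(\mathcal F,\mathcal F))\ge c\,n^{-2/21}(\log n)^{-1/6}\qquad\text{for }n=N^7/8.$$

**Proof.** Put $k=N^3$ and $\epsilon=(N^4\log N)^{-1/6}$. Give $\{0,1\}\times\{1,\ldots,N\}\times\{1,\ldots,k\}$ the uniform probability measure. Let $Q$ be a symmetric $N\times N$ Hadamard matrix. Let $\mathcal V$ be the set of $N\times k$ matrices $v$ with zero row sums and $\sum_g\max_i|v_{gi}|\le1/2$. The class $\mathcal F$ consists of the densities
$$f(0,g,i)=1+\epsilon(Qv)_{gi}+v'_{gi},\qquad f(1,g,i)=1+v_{gi},\qquad v,v'\in\mathcal V.$$
It is convex, and its members are bounded by $2$. The terms $v'_{gi}$ and $v_{gi}$ together contribute at most $1/N$ in $L_1$.

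For $n\le N^4\log N$, the constant estimate $1$ has error at most $\epsilon+1/N\le2n^{-1/6}$. For $n\ge N^6$, the empirical density has risk at most $\sqrt{2N^4/n}\le\sqrt2\,n^{-1/6}$.

Between these ranges, the empirical density on the layer $\{1\}$ estimates the entries of $v$ with a maximal error $\eta$. Bernstein's inequality gives $\mathbb E\eta\le C\sqrt{N^4\log N/n}$. A nearest point $\hat v\in\mathcal V$ in the maximum norm has $\max|\hat v_{gi}-v_{gi}|\le2\eta$, and so
$$\frac1{Nk}\sum_{g,i}\big(Q(\hat v-v)\big)_{gi}^2=\frac1k\sum_{g,i}(\hat v_{gi}-v_{gi})^2\le2\eta.$$
Use the estimate $1+\epsilon Q\hat v$ on the layer $\{0\}$ and $1$ on the other. Its risk is at most
$$C\epsilon\left(\frac{N^4\log N}{n}\right)^{1/4}+\frac1N\le Cn^{-1/6}.$$

For the lower bound, let $\theta$ be a $k\times k$ matrix made of $K=k^2/4$ blocks $\pm\frac12\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$, and define
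$$f_\theta\big((t,g,i),(t',g',i')\big)=1+\theta_{ii'}\times\begin{cases}\epsilon Q_{gg'}&\text{if }t=t'=0,\\1_{\{g=g'\}}&\text{if }t\ne t',\\0&\text{if }t=t'=1.\end{cases}$$
Fix the second argument, and let $w_{gi}=\theta_{ii'}1_{\{g=g'\}}$, which defines a member of $\mathcal V$. The section belongs to $\mathcal F$, with $(v,v')=(w,0)$ if $t'=0$ and $(v,v')=(0,w)$ if $t'=1$. The other direction is symmetric, so $f_\theta\in\mathcal B(\mathcal F,\mathcal F)$.

Since $f_\theta\ge1/2$ and $\epsilon^2\le1/N$, inequality (2) applies with $\alpha=\epsilon/k^2$ and $\beta=2/(Nk^2)$. For $n=Nk^2/8=N^7/8$, it gives a risk of at least $\epsilon/16$, which is the claim. □

## §6. References

B. C. Arnold, E. Castillo, and J. M. Sarabia, *Conditional Specification of Statistical Models*, Springer-Verlag, New York, 1999.

P. Assouad, "Deux remarques sur l'estimation," *Comptes Rendus de l'Académie des Sciences, Série I*, vol. 296, pp. 1021–1024, 1983.

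A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Transactions on Information Theory*, vol. 39, pp. 930–945, 1993.

G. Biau and L. Devroye, "On the risk of estimates for block decreasing densities," *Journal of Multivariate Analysis*, vol. 86, pp. 143–165, 2003.

B. Bilodeau, D. J. Foster, and D. M. Roy, "Minimax rates for conditional density estimation via empirical entropy," *Annals of Statistics*, vol. 51, pp. 762–790, 2023.

L. Birgé, "On estimating a density using Hellinger distance and some other strange facts," *Probability Theory and Related Fields*, vol. 71, pp. 271–291, 1986.

L. Birgé, "Estimating a density under order restrictions: nonasymptotic minimax risk," *Annals of Statistics*, vol. 15, pp. 995–1012, 1987.

J. Bourgain, J. Lindenstrauss, and V. Milman, "Approximation of zonoids by zonotopes," *Acta Mathematica*, vol. 162, pp. 73–141, 1989.

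B. Carl, "Entropy numbers of diagonal operators with an application to eigenvalue problems," *Journal of Approximation Theory*, vol. 32, pp. 135–150, 1981.

N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*, Cambridge University Press, Cambridge, 2006.

L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*, Springer-Verlag, New York, 2001.

F. Gao and J. A. Wellner, "Entropy estimate for high-dimensional monotonic functions," *Journal of Multivariate Analysis*, vol. 98, pp. 1751–1764, 2007.

A. Goldenshluger and O. Lepski, "On adaptive minimax density estimation on $\mathbb R^d$," *Probability Theory and Related Fields*, vol. 159, pp. 479–543, 2014.

D. Krieg and M. Ullrich, "Approximation of functions: optimal sampling and complexity," arXiv:2602.02066, 2026.

G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5, École Polytechnique, Palaiseau, 1981.

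I. J. Schoenberg, "Metric spaces and positive definite functions," *Transactions of the American Mathematical Society*, vol. 44, pp. 522–536, 1938.

M. Talagrand, "Embedding subspaces of $L_1$ into $\ell_1^N$," *Proceedings of the American Mathematical Society*, vol. 108, pp. 363–369, 1990.

M. Ullrich, "Sampling and entropy numbers in the uniform norm," arXiv:2507.20770, 2025.

R. A. Vandermeulen, W. M. Tai, and B. Aragam, "Breaking the curse of dimensionality in structured density estimation," arXiv:2410.07685, 2024.

Y. Yang and A. R. Barron, "Information-theoretic determination of minimax rates of convergence," *Annals of Statistics*, vol. 27, pp. 1564–1599, 1999.

Y. G. Yatracos, "Rates of convergence of minimum distance estimators and Kolmogorov's entropy," *Annals of Statistics*, vol. 13, pp. 768–774, 1985.
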